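\documentclass[a4paper,oneside,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tI}{\widetilde{I}}
\newcommand{\tz}{\widetilde{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle}

\begin{document}

\title{A short proof of the maximum principle for finite state
forward-backward stochastic difference systems}
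\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}: Ji and Liu proved a maximum principle for controlled
forward-backward stochastic difference equations (FBS$\Delta$Es) on a finite
horizon, driven by a finite state process with positive transition
probabilities. The control domains are convex, the coefficients are
continuously differentiable, and the system is either partially coupled, or
fully coupled and monotone. We give one short, self-contained proof of both
cases. The state equation is a finite system with as many equations as
unknowns, and the adjoint equation is the equation for its Lagrange
multiplier. It therefore suffices to check that one square matrix has trivial
kernel. No estimates for variational equations and no continuation method are
needed, and the derivatives of the coefficients need not be bounded.

\medskip
\textbf{Keywords}: forward-backward stochastic difference equations; finite
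state process; Lagrange multiplier; monotone condition; maximum principle

\section{Introduction}

The maximum principle expresses the optimality of a control through a
Hamiltonian and an adjoint equation. For stochastic systems it was developed by
Kushner \cite{k72}, Bismut \cite{b78} and Peng \cite{p90}, among others. For
forward-backward systems with a convex control domain it is due to Peng
\cite{p93} in the partially coupled case and to Wu \cite{w98} in the fully
coupled case.

This paper concerns discrete time. Lin and Zhang \cite{lz15} treated forward
stochastic difference equations, and Cohen and Elliott \cite{ce10} developed
the theory of backward stochastic difference equations driven by a finite state
process. In the framework of \cite{ce10}, Ji and Liu obtained the maximum
principle for partially coupled and for monotone fully coupled forward-backward
stochastic difference equations (FBS$\Delta$Es); see \cite[Theorems 3.5 and
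4.3]{jl}. Our aim is to prove these two theorems more simply.

The proof in \cite{jl} treats the two problems separately. For each of them it
estimates the perturbed state, introduces a variational equation, estimates the
error of linearization, and carries out a duality computation. This takes six
lemmas. It also uses two results of \cite{jls}: a comparison of norms for the
variable $Z$, and the solvability of fully coupled equations, proved there by
the continuation method. For a different class of FBS$\Delta$Es, Niu, Moon and
Meng \cite{nmm25} shortened this scheme by expanding the cost directly through
the Hamiltonian. Their argument still rests on the a priori estimates and the
continuation method of \cite{nmlt24}. Chen and Zhang \cite{cz26} use stability
estimates and variational equations to treat an infinite horizon.

Our proof starts by counting. The driving process has finitely many paths, so
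the state equation is a finite system $F(\lambda,u)=0$ for the trajectory
$\lambda=(X,Y,Z)$. A pair $(Y_t,Z_t)$ carries exactly the same information as
the single $\cF_{t+1}$-measurable vector
\[
Y_t+Z_tM_{t+1},
\]
where $M$ is the driving martingale difference. This has two consequences.
First, the system $F=0$ is square. Second, its Lagrange multiplier can be
written in exactly one way as $(p_t+q_tM_{t+1},k_{t+1})_{0\le t<T}$, and a
summation by parts turns the multiplier equation into the adjoint equation of
\cite{jl}. Hence the unique solvability of the adjoint equation and the maximum
principle both follow once the Jacobian $F_\lambda$ is known to be injective at
the optimum. For a partially coupled system the Jacobian is block triangular.
For a fully coupled system, injectivity follows from a single use of the
monotone condition.

All steps are proved below, including the solvability of the state equation and
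the multiplier rule itself. Two restrictions of \cite{jl} disappear along the
way: the derivatives of the coefficients may be unbounded, and in the fully
coupled case $X$ and $Y$ may have any common dimension. The finiteness of the
state space and of the horizon is essential to the argument, and we make no
claim about the models of \cite{nmm25,cz26}.

The individual tools are known. Deriving a discrete maximum principle from a
multiplier rule is classical in deterministic control; see Canon, Cullum and
Polak \cite{ccp70} and Shvartsman \cite{s12}. Backhoff and Silva \cite{bs14}
identify adjoint processes with Lagrange multipliers for controlled diffusions,
and this interpretation is also mentioned in \cite{nmm25}. The representation
in Lemma \ref{lem-rep}(i) is that of \cite{ce10}. The pairing through which the
monotone condition is used goes back to Hu and Peng \cite{hp95}, and we take
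its discrete form from \cite{jl,jls}. Finding a zero of $F$ by minimizing
$\|F\|^2$ is a standard step in the proof of the inverse function theorem
\cite{s65}. What we add is the reduction of the theorems of \cite{jl} to these
tools.

Section 2 sets up the two control problems. Section 3 identifies the adjoint
equation with the multiplier equation, without any assumption on the coupling.
Sections 4 and 5 verify the injectivity of the Jacobian for the partially and
the fully coupled system, respectively.

\section{Preliminaries and model formulation}

Fix integers $T\ge1$ and $d\ge2$. Let $W_0,\dots,W_T$ be random variables with
values in the standard basis $\{e_1,\dots,e_d\}$ of $\R^d$, and let $\cF_t$ be
generated by $W_0,\dots,W_t$. As in \cite{jl}, the following is assumed
throughout.

\begin{assumption}\label{as-pos}
For $0\le t<T$, all components of $\pi_t=\E[W_{t+1}|\cF_t]$ are positive.
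\end{assumption}

After discarding a null set, we identify $\Omega$ with the finite set of paths
of $W$ that have positive probability. Each atom of $\cF_t$, $t<T$, then splits
into exactly $d$ atoms of $\cF_{t+1}$. We write $L(\cF_t;\R^N)$ for the space
of $\cF_t$-measurable $\R^N$-valued random variables, and set
\[
M_{t+1}=W_{t+1}-\pi_t,\qquad
\Gamma_t=\E[M_{t+1}M_{t+1}^*|\cF_t],\qquad
\Delta X_t=X_{t+1}-X_t .
\]
Here $^*$ denotes the transpose. We write $\Gamma_t^\dag$ for the Moore--Penrose
pseudoinverse, and $\ip{a}{a'}=\operatorname{tr}(a^*a')$ for vectors or matrices
of equal size. Let $\one=(1,\dots,1)^*\in\R^d$, and let $\tI$ be the
$d\times(d-1)$ matrix with columns $e_j-e_d$, $j<d$. These columns form a basis
of $\one^\perp$.

\begin{lemma}\label{lem-rep}
Let $t<T$. Below, $y,y'$ and $z,z'$ are $\cF_t$-measurable, with values in
$\R^N$ and $\R^{N\times d}$ respectively.
\begin{enumerate}
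\item[(i)] The map $(y,z)\mapsto y+zM_{t+1}$ is a bijection from the pairs with
$z\one=0$ onto $L(\cF_{t+1};\R^N)$.
\item[(ii)] $\E\ip{y+zM_{t+1}}{y'+z'M_{t+1}}
=\E\left[\ip{y}{y'}+\ip{z\Gamma_t}{z'}\right]$.
\item[(iii)] $\tI^*\Gamma_t^\dag\Gamma_t=\tI^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work on one atom of $\cF_t$. There $M_{t+1}$ has mean zero, which gives
(ii). It takes all the values $e_j-\pi_t$, so a row vector $a$ satisfies
$aM_{t+1}=0$ exactly when its entries are equal. Thus $y+zM_{t+1}=0$ and
$z\one=0$ imply $y=0$ and $z=0$. The map in (i) is therefore an injective
linear map between two spaces of dimension $Nd$, and (i) follows. Finally,
$a\Gamma_ta^*=\E[|aM_{t+1}|^2|\cF_t]$ shows that $\ker\Gamma_t=\R\one$. Hence
$\Gamma_t^\dag\Gamma_t$ is the orthogonal projection onto $\one^\perp$, which
gives (iii).
\end{proof}

In \cite{ce10,jl}, two integrands are identified, $z\sim_Mz'$, when
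$zM_{t+1}=z'M_{t+1}$. By the proof above this means that each row of $z-z'$ is
constant. So $z\tI$ and $z\Gamma_t$ depend only on the class of $z$, and each
class has exactly one member with $z\one=0$. \emph{We always choose this member}
for the integrands $Z$, $q$ and $\sigma$ below. Uniqueness for us is then
uniqueness up to $\sim_M$ in \cite{jl}.

The controlled system is
\begin{equation}\label{state}
\left\{
\begin{array}{rcl}
\Delta X_t&=&b(t,X_t,Y_t,Z_t\tI,u_t)+\sigma(t,X_t,Y_t,Z_t\tI,u_t)M_{t+1},\\[2pt]
\Delta Y_t&=&-f(t+1,X_{t+1},Y_{t+1},Z_{t+1}\tI,u_{t+1})+Z_tM_{t+1},\\[2pt]
X_0&=&x_0,\qquad Y_T\ =\ y_T,
\end{array}
\right.
\end{equation}
for $0\le t<T$, and the cost is
\begin{equation}\label{cost}
J(u)=\E\Big[\sum_{t=0}^{T-1}l(t,X_t,Y_t,Z_t\tI,u_t)+h(X_T)\Big].
\end{equation}
The trajectory $(X,Y,Z)$ is adapted, with values in
$\R^m\times\R^n\times\R^{n\times d}$. The data $x_0\in L(\cF_0;\R^m)$ and
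$y_T\in L(\cF_T;\R^n)$ are given. The coefficients $b,\sigma,f,l$ are functions
of $(\omega,t,x,y,\tz,u)$, where $\tz\in\R^{n\times(d-1)}$ and $u\in\R^r$, with
values in $\R^m$, $\R^{m\times d}$, $\R^n$ and $\R$. The terminal cost $h$ is a
real function of $(\omega,x)$. Terms that do not occur in
(\ref{state})--(\ref{cost}) are set to zero: $b,\sigma,l,Z,\Gamma$ vanish at
$t=T$, and $f$ vanishes at $t=0$.

Let $\cM$ be the space of adapted $\R^r$-valued processes $(u_t)_{0\le t\le T}$.
Given nonempty convex sets $U_0,\dots,U_T\subset\R^r$, the set of admissible
controls is $\cU=\{u\in\cM: u_t\in U_t\text{ for all }t\}$. We minimize $J$
over $\cU$ in two cases.

\medskip
Problem 1 (partially coupled system): $b$ and $\sigma$ do not depend on
$(y,\tz)$.

Problem 2 (fully coupled system): $m=n$, and $b$ and $\sigma$ may depend on all
variables.

\medskip
For both problems we assume:

\begin{assumption}\label{as-c1}
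For fixed $(x,y,\tz,u)$, the coefficients $b,\sigma\tI,f,l$ are adapted and $h$
is $\cF_T$-measurable. For fixed $(\omega,t)$, they are continuously
differentiable in the remaining variables. At $t=T$, $f$ does not depend on
$\tz$.
\end{assumption}

Since $\sigma\one=0$, we have $\sigma=(\sigma\tI)(\tI^*\tI)^{-1}\tI^*$, so
$\sigma$ has the same regularity as $\sigma\tI$. For $\lambda=(x,y,z)$ put
\[
A(t,\lambda;v)=(-f,\ b,\ \sigma\Gamma_t)(t,x,y,z\tI,v).
\]
For Problem 2 we also assume the monotone condition:

\begin{assumption}\label{as-mon}
There is $\alpha>0$ such that, for all $\omega$, $t$ and $v\in U_t$,
\[
\ip{A(t,\lambda;v)-A(t,\lambda';v)}{\lambda-\lambda'}
\le-\alpha\big(|x-x'|^2+|y-y'|^2+|(z-z')\tI|^2\big).
\]
This is required for all $\lambda,\lambda'$ if $0<t<T$, for those with $x=x'$
if $t=0$, and for those with $(y,z)=(y',z')$ if $t=T$.
\end{assumption}

Assumptions \ref{as-c1} and \ref{as-mon} are implied by Assumptions 2.6 and 2.7
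of \cite{jl}, respectively.

\section{Adjoint equation for the general FBS$\Delta$E system}

In this section we use Assumption \ref{as-c1} and put no condition on the
coupling.

Let $\cS$ be the affine space of all adapted triples $\lambda=(X,Y,Z)$ with
$X_0=x_0$, $Y_T=y_T$, $Z_T=0$ and $Z_t\one=0$. Differences of such triples form
a vector space $\cS_0$. Its elements $\delta=(\xi,\eta,\zeta)$ satisfy
$\xi_0=0$, $\eta_T=0$, $\zeta_T=0$ and $\zeta_t\one=0$, and we give it the
Euclidean norm
\[
\|\delta\|^2=\E\sum_{t=0}^T\big(|\xi_t|^2+|\eta_t|^2+|\zeta_t\tI|^2\big).
\]
Let $\cV=\prod_{t=0}^{T-1}L(\cF_{t+1};\R^m\times\R^n)$, with the inner product
$\ip{a}{a'}_\cV=\E\sum_{t=0}^{T-1}\ip{a_t}{a'_t}$. By Lemma \ref{lem-rep}(i),
\begin{equation}\label{Phi}
\Phi\delta=\big(\xi_{t+1},\ \eta_t+\zeta_tM_{t+1}\big)_{0\le t<T}
\end{equation}
defines a linear bijection $\Phi:\cS_0\to\cV$. In particular, $\cS$ and $\cV$
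have the same finite dimension.

For any $(\lambda,u)\in\cS\times\cM$ and $\varphi=b,\sigma,f,l$, write
$\varphi(t)=\varphi(t,X_t,Y_t,Z_t\tI,u_t)$, and define
\begin{align*}
F(\lambda,u)&=\big(\Delta X_t-b(t)-\sigma(t)M_{t+1},\ \
\Delta Y_t+f(t+1)-Z_tM_{t+1}\big)_{0\le t<T}\in\cV,\\
G(\lambda,u)&=\E\Big[\sum_{t=0}^{T-1}l(t)+h(X_T)\Big].
\end{align*}
Both maps are $C^1$ because $\Omega$ is finite, and (\ref{state}) is the
equation $F(\lambda,u)=0$. We call $(\bar\lambda,\bar u)$ an \emph{optimal
pair} if it minimizes $G$ subject to $F=0$ and $u\in\cU$. When (\ref{state}) is
uniquely solvable for each $u\in\cU$, as will be the case in Sections 4 and 5,
this means that $\bar u$ minimizes $J$ and $\bar\lambda=(\bar X,\bar Y,\bar Z)$
is its trajectory.

The first lemma is the classical multiplier rule.

\begin{lemma}\label{lem-mult}
Let $(\bar\lambda,\bar u)$ be an optimal pair at which
$D=F_\lambda(\bar\lambda,\bar u):\cS_0\to\cV$ is injective. Then there is
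exactly one $\mu\in\cV$ for which the function $\cL=G+\ip{\mu}{F}_\cV$
satisfies $\cL_\lambda(\bar\lambda,\bar u)=0$. For this $\mu$,
\[
\cL_u(\bar\lambda,\bar u)(u-\bar u)\ge0\qquad\text{for all }u\in\cU .
\]
\end{lemma}

\begin{proof}
Since $\dim\cS_0=\dim\cV$, the map $D$ is invertible. So the equation
$G_\lambda(\bar\lambda,\bar u)+D^*\mu=0$ has exactly one solution.

Fix $u\in\cU$ and put $u^\varepsilon=\bar u+\varepsilon(u-\bar u)\in\cU$ for
$0<\varepsilon\le1$. For small $\varepsilon$ there is
$\lambda^\varepsilon=\bar\lambda+O(\varepsilon)$ with
$F(\lambda^\varepsilon,u^\varepsilon)=0$. This is a case of the implicit
function theorem, and it can be seen directly as follows. Put
$a=F_u(\bar\lambda,\bar u)(u-\bar u)$, and choose $K>0$ so that
$\|D\delta+a\|\ge\|a\|+1$ whenever $\|\delta\|=K$. As $\varepsilon\to0$,
\[
\varepsilon^{-1}F(\bar\lambda+\varepsilon\delta,u^\varepsilon)\to D\delta+a
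\qquad\text{uniformly for }\|\delta\|\le K .
\]
Hence, for small $\varepsilon$, the function $\|F(\cdot,u^\varepsilon)\|^2$ is
larger on the boundary of the ball $\|\lambda-\bar\lambda\|\le K\varepsilon$
than at its center. It thus attains its minimum over the ball at an interior
point $\lambda^\varepsilon$. At $(\lambda^\varepsilon,u^\varepsilon)$ we have
$F_\lambda^*F=0$, and $F_\lambda$ is invertible by continuity, so $F=0$.

Now $\cL=G$ wherever $F=0$, and $\cL_\lambda(\bar\lambda,\bar u)=0$. Optimality
therefore gives
\[
0\le\cL(\lambda^\varepsilon,u^\varepsilon)-\cL(\bar\lambda,\bar u)
=\varepsilon\,\cL_u(\bar\lambda,\bar u)(u-\bar u)+o(\varepsilon).
\]
Divide by $\varepsilon$ and let $\varepsilon\to0$.
\end{proof}

We next compute the derivatives of $\cL$. The Hamiltonian is
\begin{equation}\label{ham}
H(t,x,y,\tz,u,p,q,k)=\ip{b}{p}+\ip{\sigma\Gamma_t}{q}-\ip{f}{k}-l,
\end{equation}
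where $(p,q,k)\in\R^m\times\R^{m\times d}\times\R^n$ and the coefficients are
evaluated at $(t,x,y,\tz,u)$. Fix a pair $(\bar\lambda,\bar u)$. For an adapted
triple $(p,q,k)$, let $H_x(t),H_y(t),H_{\tz}(t),H_u(t)$ be the partial
gradients of $H$ at $(t,\bar X_t,\bar Y_t,\bar Z_t\tI,\bar u_t,p_t,q_t,k_t)$.
The adjoint equation is
\begin{equation}\label{adj}
\left\{
\begin{array}{rcl}
\Delta p_t&=&-H_x(t+1)+q_tM_{t+1},\\[2pt]
\Delta k_t&=&-H_y(t)-H_{\tz}(t)\tI^*\Gamma_t^\dag M_{t+1},\\[2pt]
p_T&=&-h_x(\bar X_T),\qquad k_0\ =\ 0,
\end{array}
\right.
\end{equation}
for $0\le t<T$. As for $Z$, we take $q_t\one=0$ and $q_T=0$. By Lemma
\ref{lem-rep}(i), the formula
\begin{equation}\label{mu}
\mu=\big(p_t+q_tM_{t+1},\ k_{t+1}\big)_{0\le t<T}
\end{equation}
puts the adapted triples that satisfy the last line of (\ref{adj}) in
one-to-one correspondence with the elements of $\cV$.

\begin{lemma}\label{lem-adj}
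Let $(p,q,k)$ be an adapted triple satisfying the last line of (\ref{adj}). Let
$\mu$ be given by (\ref{mu}), and let $\cL=G+\ip{\mu}{F}_\cV$. Then $(p,q,k)$
solves (\ref{adj}) if and only if $\cL_\lambda(\bar\lambda,\bar u)=0$. Moreover,
\begin{equation}\label{Lu}
\cL_u(\bar\lambda,\bar u)w=-\E\sum_{t=0}^T\ip{H_u(t)}{w_t},\qquad w\in\cM .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem-rep}(ii),
\begin{equation}\label{lagr}
\begin{split}
\cL(\lambda,u)={}&\E\,h(X_T)-\E\sum_{t=0}^{T}H(t,X_t,Y_t,Z_t\tI,u_t,p_t,q_t,k_t)\\
&+\E\sum_{t=0}^{T-1}\Big[\ip{p_t+q_tM_{t+1}}{\Delta X_t}
+\ip{k_{t+1}}{\Delta Y_t-Z_tM_{t+1}}\Big].
\end{split}
\end{equation}
This gives (\ref{Lu}). Now differentiate (\ref{lagr}) at $(\bar\lambda,\bar u)$
in a direction $\delta=(\xi,\eta,\zeta)\in\cS_0$. In the terms without $H$ we
shift the index of summation. Using $\xi_0=0$, $p_T=-h_x(\bar X_T)$ and
$\E\ip{q_tM_{t+1}}{\xi_t}=0$, we get
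\[
\E\ip{h_x(\bar X_T)}{\xi_T}+\E\sum_{t=0}^{T-1}\ip{p_t+q_tM_{t+1}}{\Delta\xi_t}
=-\E\sum_{t=0}^{T-1}\ip{\Delta p_t-q_tM_{t+1}}{\xi_{t+1}} .
\]
Using $k_0=0$, $\eta_T=0$ and $\E\ip{k_t}{\zeta_tM_{t+1}}=0$, we get
\[
\E\sum_{t=0}^{T-1}\ip{k_{t+1}}{\Delta\eta_t-\zeta_tM_{t+1}}
=-\E\sum_{t=0}^{T-1}\ip{\Delta k_t}{\eta_t+\zeta_tM_{t+1}} .
\]
Since $\xi_0$, $\eta_T$ and $\zeta_T$ vanish, the terms with $H$ contribute
\[
-\E\sum_{t=0}^{T-1}\Big[\ip{H_x(t+1)}{\xi_{t+1}}+\ip{H_y(t)}{\eta_t}
+\langle H_{\tz}(t),\,\zeta_t\tI\rangle\Big],
\]
and by Lemma \ref{lem-rep}(ii) and (iii),
\[
\E\Big[\ip{H_y(t)}{\eta_t}+\langle H_{\tz}(t),\,\zeta_t\tI\rangle\Big]
=\E\ip{H_y(t)+H_{\tz}(t)\tI^*\Gamma_t^\dag M_{t+1}}{\eta_t+\zeta_tM_{t+1}} .
\]
Adding the three contributions, we find
$\cL_\lambda(\bar\lambda,\bar u)\delta=-\ip{\rho}{\Phi\delta}_\cV$, where
\[
\rho_t=\big(\Delta p_t+H_x(t+1)-q_tM_{t+1},\ \
\Delta k_t+H_y(t)+H_{\tz}(t)\tI^*\Gamma_t^\dag M_{t+1}\big).
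\]
We have $\rho\in\cV$, and $\Phi$ maps $\cS_0$ onto $\cV$. So
$\cL_\lambda(\bar\lambda,\bar u)=0$ if and only if $\rho=0$, which is
(\ref{adj}).
\end{proof}

\begin{theorem}\label{th-gen}
Let Assumption \ref{as-c1} hold, and let $(\bar\lambda,\bar u)$ be an optimal
pair at which $F_\lambda$ is injective. Then (\ref{adj}) has a unique solution
$(p,q,k)$, and
\begin{equation}\label{mp}
\ip{H_u(t)(\omega)}{v-\bar u_t(\omega)}\le0
\qquad\text{for all }0\le t\le T,\ \omega\in\Omega,\ v\in U_t .
\end{equation}
\end{theorem}

\begin{proof}
By Lemmas \ref{lem-mult} and \ref{lem-adj}, equation (\ref{adj}) has exactly one
solution, and $\E\sum_{s=0}^T\ip{H_u(s)}{u_s-\bar u_s}\le0$ for all $u\in\cU$.
Given $t$, $\omega$ and $v$, let $B$ be the atom of $\cF_t$ containing $\omega$.
Take $u$ equal to $v$ on $\{t\}\times B$ and to $\bar u$ elsewhere. The
inequality becomes $P(B)\ip{H_u(t)(\omega)}{v-\bar u_t(\omega)}\le0$, and
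$P(B)>0$.
\end{proof}

\begin{remark}
By Lemma \ref{lem-adj}, the adjoint equation is the square linear system
$F_\lambda^*\mu=-G_\lambda$. The injectivity required in Theorem \ref{th-gen}
is therefore equivalent to the unique solvability of (\ref{adj}).
\end{remark}

\section{Maximum principle for the partially coupled FBS$\Delta$E system}

In Problem 1, the state equation and its linearization can both be solved one
time step after another.

\begin{theorem}\label{th-pc}
Consider Problem 1 under Assumption \ref{as-c1}. For each $u\in\cU$, the system
(\ref{state}) has a unique solution. If $\bar u$ is an optimal control with
trajectory $(\bar X,\bar Y,\bar Z)$, then the adjoint equation (\ref{adj}) has
a unique solution and (\ref{mp}) holds.
\end{theorem}

\begin{proof}
The forward equation determines $X_1,\dots,X_T$ in turn. The backward equation
reads $Y_t+Z_tM_{t+1}=Y_{t+1}+f(t+1)$. By Lemma \ref{lem-rep}(i), it then
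determines $(Y_t,Z_t)$ for $t=T-1,\dots,0$.

Suppose that $F_\lambda(\bar\lambda,\bar u)\delta=0$ for some
$\delta=(\xi,\eta,\zeta)\in\cS_0$. The first component of this equation
expresses $\xi_{t+1}$ as a linear function of $\xi_t$. Since $\xi_0=0$, we get
$\xi=0$. The second component then expresses $\eta_t+\zeta_tM_{t+1}$ as a
linear function of $(\eta_{t+1},\zeta_{t+1})$. Since $(\eta_T,\zeta_T)=0$,
Lemma \ref{lem-rep}(i) and backward induction give $(\eta,\zeta)=0$. Hence
Theorem \ref{th-gen} applies.
\end{proof}

\begin{remark}
Let $\sigma_i$ and $\tz_i$ be the rows of $\sigma$ and $\tz$. With derivatives
and basis vectors written as in \cite[Section 3]{jl},
\begin{gather*}
H_x=b_x^*p+\sum_{i=1}^m\sigma_{ix}\Gamma_tq^*e_i-f_x^*k-l_x,\\
H_y=-f_y^*k-l_y,\qquad
H_{\tz}=-\sum_{i=1}^ne_i\big(k^*f_{\tz_i}+l_{\tz_i}\big).
\end{gather*}
Thus (\ref{ham}) and (\ref{adj}) are the Hamiltonian and the adjoint equation
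used there, and Theorem \ref{th-pc} contains \cite[Theorem 3.5]{jl}.
\end{remark}

\section{Maximum principle for the fully coupled FBS$\Delta$E system}

In Problem 2 we have $m=n$. We may therefore exchange the two components in
(\ref{Phi}) and define a linear map $\Psi:\cS_0\to\cV$ by
\[
\Psi\delta=\big(\eta_t+\zeta_tM_{t+1},\ \xi_{t+1}\big)_{0\le t<T}.
\]

\begin{lemma}\label{lem-mon}
Let Assumptions \ref{as-c1} and \ref{as-mon} hold, and put $c=\alpha/\|\Psi\|$.
For all $u\in\cU$, $\lambda\in\cS$ and $\delta\in\cS_0$,
\begin{equation}\label{lower}
\|F(\lambda+\delta,u)-F(\lambda,u)\|\ge c\,\|\delta\| .
\end{equation}
\end{lemma}

\begin{proof}
Take the inner product of $F(\lambda+\delta,u)-F(\lambda,u)$ with $\Psi\delta$.
At time $t$, the terms that do not involve $b$, $\sigma$ or $f$ are
\[
\ip{\Delta\xi_t}{\eta_t+\zeta_tM_{t+1}}+\ip{\Delta\eta_t-\zeta_tM_{t+1}}{\xi_{t+1}}
=\Delta\ip{\xi_t}{\eta_t}-\ip{\xi_t}{\zeta_tM_{t+1}} .
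\]
The first term on the right sums to zero over $t$, because $\xi_0=0$ and
$\eta_T=0$. The second has mean zero. Applying Lemma \ref{lem-rep}(ii) to the
remaining terms, and then Assumption \ref{as-mon}, we obtain
\begin{align*}
\ip{F(\lambda+\delta,u)-F(\lambda,u)}{\Psi\delta}_\cV
&=-\E\sum_{t=0}^T\ip{A(t,\lambda_t+\delta_t;u_t)-A(t,\lambda_t;u_t)}{\delta_t}\\
&\ge\alpha\|\delta\|^2 .
\end{align*}
The assumption applies at $t=0$ and $t=T$ because $\xi_0=0$ and
$(\eta_T,\zeta_T)=0$. The Cauchy--Schwarz inequality now gives (\ref{lower}).
\end{proof}

\begin{theorem}\label{th-fc}
Consider Problem 2 under Assumptions \ref{as-c1} and \ref{as-mon}. For each
$u\in\cU$, the system (\ref{state}) has a unique solution. If $\bar u$ is an
optimal control with trajectory $(\bar X,\bar Y,\bar Z)$, then the adjoint
equation (\ref{adj}) has a unique solution and (\ref{mp}) holds.
\end{theorem}

\begin{proof}
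Replace $\delta$ by $\varepsilon\delta$ in (\ref{lower}), divide by
$\varepsilon$, and let $\varepsilon\downarrow0$. This gives
$\|F_\lambda(\lambda,u)\delta\|\ge c\|\delta\|$. So $F_\lambda$ is injective,
and hence invertible, at every point of $\cS\times\cU$. In particular, Theorem
\ref{th-gen} applies to every optimal pair.

It remains to solve (\ref{state}) for a given $u\in\cU$. By (\ref{lower}), the
map $F(\cdot,u)$ has at most one zero, and $\|F(\lambda,u)\|^2$ tends to
infinity as $\lambda$ tends to infinity in $\cS$. So this function attains its
minimum. At a minimizer we have $F_\lambda^*F=0$, and therefore $F=0$.
\end{proof}

\begin{remark}
For $m=n=1$, with derivatives written as in \cite[Section 4]{jl},
\begin{gather*}
H_x=b_xp+\sigma_x\Gamma_tq^*-f_xk-l_x,\qquad
H_y=b_yp+\sigma_y\Gamma_tq^*-f_yk-l_y,\\
H_{\tz}=b_{\tz}^*p+q\Gamma_t\sigma_{\tz}^*-f_{\tz}^*k-l_{\tz}^* .
\end{gather*}
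Thus (\ref{ham}) and (\ref{adj}) again agree with the Hamiltonian and the
adjoint equation used there, and Theorem \ref{th-fc} contains
\cite[Theorem 4.3]{jl}.
\end{remark}

\end{document}
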